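\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bd}{\mathbf d}
\newcommand{\bg}{\mathbf g}
\newcommand{\bs}{\mathbf s}
\newcommand{\E}{\mathbb E}
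\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{Computation of Approximately Stable Outcomes\\ for Convex Preferences and Gross Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A committee of size $K$ is $\lambda$-approximately stable if every nonempty alternative $T$ is preferred by less than a $\lambda|T|/K$ fraction of the voters. One way to find such a committee is to round a Lindahl equilibrium, but these equilibria are known to be efficiently computable only for special utility functions. We give a replacement for this step that works for all monotone preferences, given demand queries, and loses a factor of $2+\eps$.

For fractional committees (divisible public goods), we obtain a $(2+\eps)$-approximately stable outcome for \emph{arbitrary monotone convex preferences} in polynomial time with demand queries. For nonnegative monotone concave utilities given by value oracles, we improve the best polynomial-time utility approximation of the core from $e/(e-1)\approx1.582$ to $(1+\sqrt2)/2+\eps\approx1.207$. For integral committees and monotone gross substitutes utilities, we prove a rounding theorem that gives the factor $(2+\eps)\ln K+O_\eps(1)$ in randomized polynomial time. The logarithm is necessary: for matroid rank utilities, the factor $(1+o(1))\ln K$ is achievable in polynomial time and $(1-\eps)\ln K$ is NP-hard.
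\end{abstract}

\section{Introduction}

A group that elects a committee or divides a public budget has to pick one outcome for people who want different things. The \emph{core} expresses what it means to do this proportionally: no subgroup should be able to take its share of the seats and use it in a way that all its members prefer. There are two general existence theorems. Foley \cite{foley} showed that the core is nonempty for divisible goods and continuous, monotone, convex preferences. Jiang, Munagala and Wang \cite{jmw} showed that for indivisible candidates and any monotone preferences, a constant-factor approximation of the core is nonempty. Neither theorem comes with an efficient algorithm.

Gao, Sun and Vondr\'ak \cite{gsv} connected the two settings algorithmically for approval ballots. They compute a Lindahl equilibrium, round it so that most voters lose nothing, and recurse on the other voters. They also identify an obstacle to going further. The equilibrium they use is computable for linear utilities \cite{kp}, whereas no algorithm was known for the equilibrium of Song and Nguyen \cite{sn}, which applies to general preferences. Becker, Greger and Peters \cite{bgp} have since shown that with approval ballots even the exact core is nonempty and can be reached in polynomial time. In this paper we ask how much of the two general existence theorems can be made algorithmic.

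\subsection{Elections with general preferences.}

There is a set $\cV$ of $n$ voters, a set $\cC$ of $m$ candidates, and a positive integer $K\le m$. We identify a subset of $\cC$ with its indicator vector. The set of \emph{fractional committees} is
\[ \cF_K=\{\bx\in[0,1]^\cC:\|\bx\|_1\le K\}. \]
For $K=1$ the caps are redundant, and we get the usual model of dividing a budget among public goods \cite{fgm,pv}.

\begin{definition}[Elections]
An election has a domain $\cX$ of \emph{bundles}, either $\{0,1\}^\cC$ or $\cF_K$, and a complete transitive preference $\succeq_v$ on $\cX$ for each voter. Throughout, preferences are \emph{monotone}: $\by\ge\bx$ implies $\by\succeq_v\bx$. A preference on $\cF_K$ is \emph{convex} if $\{\by:\by\succeq_v\bx\}$ is convex for every $\bx$.
\end{definition}

\begin{definition}[Approximate stability]
An outcome $\bx\in\cX$ with $\|\bx\|_1\le K$ is \emph{$\lambda$-approximately stable} if for every nonzero $\by\in\cX$,
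\begin{equation}\label{eq:stable}
|\{v\in\cV:\by\succ_v\bx\}|<\frac{\lambda\|\by\|_1n}{K}.
\end{equation}
If preferences come from utilities $u_v\ge0$, then $\bx$ is \emph{$(\lambda,\alpha)$-stable} if \eqref{eq:stable} holds with $\by\succ_v\bx$ replaced by $u_v(\by)>\alpha u_v(\bx)$. The $(1,\alpha)$-stable outcomes form the \emph{$\alpha$-core}.
\end{definition}

By monotonicity, a committee with fewer than $K$ members can be filled up arbitrarily without losing stability.

\begin{example}\label{ex:topics}
Suppose that candidates are divided into topics, and a voter counts the topics in which at least one of her approved candidates wins. This utility is the rank function of a partition matroid. Take $K=2$ and topics $\{a,b\}$ and $\{c,d\}$. Two voters approve $\{a,b,c\}$ and two approve $\{a,d\}$. The committee $\{b,c\}$ violates \eqref{eq:stable} with $\lambda=1$, since the second pair prefers $\{a\}$. The committee $\{a,c\}$ satisfies it: only the second pair can improve, and it needs two seats to do so.
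\end{example}

We access general preferences one voter at a time.

\begin{definition}[Demand queries]
Given prices $\bp\in[0,1]^\cC$ and an income $h>0$, a \emph{$\gamma$-approximate demand query} to $v$ returns $\bd\in\cX$ such that $\bp\cdot\bd\le\gamma h$, and $\bd\succeq_v\by$ for all $\by\in\cX$ with $\bp\cdot\by\le h$. Here $\gamma\ge1$, and a \emph{demand query} is the case $\gamma=1$.
\end{definition}

\subsection{Our Contributions and Techniques}

Our main result is an algorithmic version of Foley's theorem in this model, up to a factor of $2+\eps$. It assumes no homogeneity or separability, and the preferences need not have a concave representation.

\begin{theorem}\label{thm:convex}
For arbitrary monotone convex preferences on $\cF_K$ and $\eps\in(0,1]$, a $(2+\eps)$-approximately stable fractional committee can be computed deterministically in time polynomial in $n,m,1/\eps$, with $O(\eps^{-3}(m/K)\log 2n)$ demand queries to each voter.
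\end{theorem}

For concave utilities, the same algorithm can exchange the loss in coalition size for a smaller loss in utility.

\begin{theorem}\label{thm:concave}
Let the utilities $u_v:\cF_K\to\R_{\ge0}$ be monotone, concave, and given by value oracles. For $\lambda\in[1,2]$, let
\[ \alpha(\lambda)=\frac1{1-(\sqrt2-\sqrt\lambda)^2}. \]
A $(\lambda,\alpha(\lambda)+\eps)$-stable fractional committee can be computed in time polynomial in the input size and $1/\eps$. In particular, so can a point of the $\bigl(\frac{1+\sqrt2}2+\eps\bigr)$-core.
\end{theorem}

The previous factors for this class were $2$ \cite{msww} and, very recently, $e/(e-1)$ by Pyne and Verma \cite{pv}. The latter also prove that for some $\delta>0$, finding a point of the $(1+\delta)$-core is PPAD-hard under the PCP-for-PPAD conjecture, a proof of which is announced in \cite{openai}. For nonnegative concave utilities, a $\lambda$-approximately stable outcome is in the $\lambda$-core, since we can replace a deviation $\by$ by $\by/\lambda$. Their hardness result therefore applies to both kinds of approximation.

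We then turn to integral committees. Gross substitutes utilities (Definition~\ref{def:gs}) include approval, additive, ranking and weighted matroid rank utilities.

\begin{theorem}\label{thm:gs}
Fix $\eps>0$. For monotone gross substitutes utilities, given by value oracles with nonnegative integer values in binary, a $((2+\eps)\ln K+O_\eps(1))$-approximately stable committee of size $K$ can be computed in expected polynomial time.
\end{theorem}

The factor does not depend on the numbers of voters and candidates, or on the magnitude of the utilities. Although a $6.24$-approximately stable committee always exists \cite{sn}, the logarithm cannot be avoided by an efficient algorithm. For matroid rank utilities we determine the leading constant.

\begin{theorem}\label{thm:matroid}
For matroid rank utilities given by value oracles, a $(1+o(1))\ln K$-approximately stable committee can be computed in deterministic polynomial time, where $o(1)\to0$ as $K\to\infty$. For every fixed $\eps\in(0,1)$, it is NP-hard to achieve the factor $(1-\eps)\ln K$ for all large $K$, even for partition matroids as in Example~\ref{ex:topics}.
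\end{theorem}

We do not know whether the constants in Theorems~\ref{thm:convex} and~\ref{thm:concave} are optimal. For general gross substitutes, a factor of $2$ remains between our bounds.

The algorithm behind Theorems~\ref{thm:convex}--\ref{thm:gs} adjusts personalized prices in the natural way: a voter who demands more of a candidate is assigned a larger share of its cost. We do not need these prices to converge. A regret bound shows that one small fractional committee covers the \emph{average} demand of every voter. The difficulty is to relate this average to what the voter can afford at her \emph{average} prices. For this purpose we query her at incomes spread uniformly over an interval $(0,H]$. The fraction of queries in which she cannot afford a bundle is then bounded by a linear function of its price, and a linear bound survives averaging. In particular, anything she prefers to her median answer has average price above $H/2$. Doubling the fractional committee covers the better half of her answers.

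For the rounding step, we need a random set to reach a voter's utility threshold exactly, because any shortfall may lead her to deviate. The usual argument for submodular functions shrinks the shortfall geometrically, and loses the logarithm of the utility range. For gross substitutes, we use LP duality to split the task into spanning a matroid and collecting enough weight in it. Only the first part costs a logarithm, and that logarithm is $\ln K$. The whole procedure is as follows.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Outline of the algorithm}
\begin{enumerate}\itemsep0pt
\item Query every voter at her current prices and at evenly spaced incomes.
\item Update the cost shares of each candidate by multiplicative weights, and repeat.
\item Let $\bx$ be twice the coordinatewise maximum of the average demands, capped at $1$. For convex preferences, output $\bx$.
\item For an integral committee, sample from a multiple of $\bx$. Remove the voters who like the sample at least as much as their median answer, and continue with the others.
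\end{enumerate}}}

\paragraph{A note on the origin of the ideas.}
Song and Nguyen \cite{sn} use random incomes to define their ordinal Lindahl equilibrium. They observe that for uniform incomes the conditions they need are linear, which gives an algorithm when the deviations form an explicit list of polynomial size. A relaxation of theirs for approval ballots loses a factor of $2$, as reported in \cite{gsv}. Much earlier, Hildenbrand \cite{hildenbrand} showed that a nonincreasing income density makes aggregate demand monotone. The use of uniform incomes is thus not new. Our contribution is to combine them with prices on single candidates, so that queries to individual voters control \emph{all} deviations. We do not compute the equilibrium of \cite{sn}, and our prices balance the budget only in aggregate.

Quantile thresholds and recursion on dissatisfied voters come from \cite{jmw}. The plan of scaling a fractional solution and proving a tail bound for each voter is that of \cite{gsv}. The upper bound in Theorem~\ref{thm:matroid} uses a different algorithm, the Method of Equal Shares \cite{ps,pps}, run with marginal utilities. Its logarithmic bound is in the spirit of those papers and of Wolsey's analysis of submodular cover \cite{wolsey}.

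\subsection{Other Related Work}

For homogeneous concave utilities, Lindahl equilibria maximize Nash welfare. Fain, Goel and Munagala \cite{fgm} proved this and asked about computation beyond that case. Kroer and Peters \cite{kp} handle linear utilities with caps and a class of separable piecewise-linear concave utilities. For committees with general monotone preferences, the algorithms of \cite{jmw,sn} take time polynomial in the number of deviations considered. This suffices for ranking preferences, where only single candidates need to be considered; see also \cite{clrvw}.

\subsubsection*{Utility-based approximations.}
For integral committees, several results relax the improvement that a deviating voter must obtain. These include logarithmic factors for the Method of Equal Shares \cite{ps,pps}, a constant factor with one extra candidate for submodular utilities \cite{msww}, and the existence of the core up to one project for additive utilities \cite{skowron}. In Theorems~\ref{thm:gs} and~\ref{thm:matroid}, a voter deviates for any strict improvement, so they do not follow from such guarantees.

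\section{Preliminaries}

\subsection{Lindahl prices}

\emph{Lindahl prices} are vectors $\bp_v\in\R_{\ge0}^\cC$ with $\sum_{v\in\cV}p_{vi}=1$ for every candidate $i$. They certify stability through the following observation, which goes back to \cite{foley}.

\begin{lemma}\label{lem:foley}
For Lindahl prices, $b>0$ and nonzero $\by\ge0$, fewer than $\|\by\|_1/b$ voters have $\bp_v\cdot\by>b$.
\end{lemma}
\begin{proof}
The numbers $\bp_v\cdot\by$ are nonnegative and sum to $\|\by\|_1>0$.
\end{proof}

\subsection{Gross substitutes}

We use the exchange definition, which is equivalent to the original one of Kelso and Crawford \cite{kc} by a theorem of Fujishige and Yang \cite{fy}.

\begin{definition}[Gross substitutes]\label{def:gs}
A function $u:2^\cC\to\R$ is \emph{gross substitutes} if for all $S,T$ and $i\in S\setminus T$, there is $J\subseteq T\setminus S$ with $|J|\le1$ such that
\[ u(S)+u(T)\le u((S-i)\cup J)+u((T+i)\setminus J). \]
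\end{definition}

The definition is preserved when we restrict $u$ to a subset of candidates or pass to $S\mapsto u(G\cup S)$ on $\cC\setminus G$. For $\bq\in\R^\cC$, write $q(S)=\sum_{i\in S}q_i$, and call $S$ \emph{demanded at $\bq$} if it maximizes $u(S)-q(S)$. Let $Z$ be a set of $m$ dummy elements. The following facts are standard; see the survey \cite{leme}.

\begin{theorem}\label{thm:facts}
Let $u$ be gross substitutes and $\bq\in\R^\cC$. The greedy algorithm finds a set demanded at $\bq$ with polynomially many value queries. Moreover,
\[ \{B\subseteq\cC\cup Z:\ |B|=m,\ B\cap\cC\text{ is demanded at }\bq\} \]
is the set of bases of a matroid $\cM_\bq$.
\end{theorem}

We also use that, in a matroid with nonnegative weights, the maximum weight of an independent subset of $R$ is a monotone submodular function of $R$.

\section{Computation of approximately stable fractional committees}\label{sec:frac}

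\subsection{Price adjustment with uniform incomes}

Algorithm~\ref{alg:prices} runs a separate multiplicative weights process \cite{ahk} for each candidate, with the voters as experts. The rounding on Line~6 only serves to keep the bit length of the prices polynomial.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Price adjustment}\label{alg:prices}
\KwIn{A top income $H>0$ and an accuracy $\delta\in(0,1]$}
$B\gets nH/2$, \ $M\gets2\lceil 4/\delta\rceil$, \ $N\gets\lceil M^2m\lceil\log_2 2n\rceil/B\rceil$, \ $Q\gets\lceil Mm/B\rceil$\;
$w_{vi}\gets1$ for all $v,i$\;
\For{$t=1,\dots,N$}{
$p^t_{vi}\gets w_{vi}/\sum_{v'}w_{v'i}$ for all $v,i$\;
For all $v$ and $j\in[M]$, let $\bd_v^{t,j}$ be the answer of $v$ at prices $\bp_v^t$ and income $jH/M$\;
$\bg_v^t\gets\frac1M\sum_j\bd_v^{t,j}$, with each coordinate rounded up to a multiple of $1/Q$\;
$w_{vi}\gets w_{vi}(1+g^t_{vi}/M)$ for all $v,i$\;
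}
\Return $\bp_v=\frac1N\sum_t\bp_v^t$ for all $v$, and $z_i=\max_v\frac1N\sum_tg^t_{vi}$ for all $i$\;
\end{algorithm}

The returned vectors $\bp_v$ are Lindahl prices. Let $\cD_v$ be the uniform distribution on the $NM$ answers of voter $v$, counted with multiplicity. By construction, the mean of $\cD_v$ is at most $\bz$. Our first lemma says that $\bz$ costs about as much as the total mean income.

\begin{lemma}\label{lem:regret}
If every answer costs at most $\gamma\ge1$ times the income in its query, then $\|\bz\|_1\le(1+\delta)\gamma nH/2$.
\end{lemma}
\begin{proof}
Fix $i$ and let $G_i=\sum_t\sum_vp^t_{vi}g^t_{vi}$. Round $t$ multiplies $\sum_vw_{vi}$ by $1+\frac1M\sum_vp^t_{vi}g^t_{vi}$, so this sum is at most $ne^{G_i/M}$ at the end. For $g\in[0,1]$, we have $1+g/M\ge(1+1/M)^g\ge e^{g/(M+1)}$. Hence the final $w_{vi}$ is at least $\exp(\sum_tg^t_{vi}/(M+1))$. Comparing the two bounds gives
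\begin{equation}\label{eq:regret}
z_i\le\Bigl(1+\frac1M\Bigr)\frac{G_i+M\ln n}{N}.
\end{equation}
In each round, the prices of each candidate sum to $1$, so
\[ \sum_v\bp_v^t\cdot\bg_v^t\le\frac nM\sum_{j=1}^M\frac{\gamma jH}M+\frac mQ\le\gamma\Bigl(1+\frac1M\Bigr)B+\frac BM. \]
Also $mM\ln n/N\le B/M$. Summing \eqref{eq:regret} over $i$, we get
\[ \|\bz\|_1\le\gamma\Bigl(1+\frac1M\Bigr)\Bigl(1+\frac3M\Bigr)B\le\gamma\Bigl(1+\frac7M\Bigr)B\le(1+\delta)\gamma B. \qedhere \]
\end{proof}

The second lemma is where the uniform spacing of the incomes matters.

\begin{lemma}\label{lem:afford}
For every voter $v$ and $\by\ge0$, the fraction of pairs $(t,j)$ with $\bp_v^t\cdot\by>jH/M$ is at most $\bp_v\cdot\by/H$.
\end{lemma}
\begin{proof}
For fixed $t$, at most $M\,\bp_v^t\cdot\by/H$ positive integers $j$ satisfy the inequality. Sum over $t$ and divide by $NM$.
\end{proof}

Together they give our replacement for the Lindahl equilibrium. It holds on either domain and does not assume convexity.

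\begin{theorem}\label{thm:thresholds}
Given $k>0$, $\delta\in(0,1]$ and $\gamma$-approximate demand queries, we can compute Lindahl prices and $\bx\in[0,1]^\cC$ with $\|\bx\|_1\le k$, such that every voter $v$ has a \emph{threshold} $\bs_v\in\cX$ with the following properties.
\begin{enumerate}
\item[(a)] Some finitely supported distribution on $\{\by\in\cX:\by\succeq_v\bs_v\}$ has mean at most $\bx$.
\item[(b)] Every $\by\succ_v\bs_v$ satisfies $\bp_v\cdot\by>\dfrac{k}{2\gamma(1+\delta)n}$.
\end{enumerate}
The running time is polynomial in $n,m,1/\delta,\gamma/k$ and the bit length of the parameters. If voters also answer comparisons between bundles, the thresholds can be computed as well.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:prices} with $H=k/(\gamma(1+\delta)n)$ and set $x_i=\min\{1,2z_i\}$. Lemma~\ref{lem:regret} gives $\|\bx\|_1\le k$. Sort the answers of $v$ from best to worst, and let $\bs_v$ be the one in position $NM/2$. The mean of the first $NM/2$ answers lies in $[0,1]^\cC$ and is at most twice the mean of $\cD_v$. This proves (a).

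If $\by\succ_v\bs_v$, then $v$ strictly prefers $\by$ to more than half of her answers. In each of those queries, the price of $\by$ exceeded the income. Lemma~\ref{lem:afford} gives $\bp_v\cdot\by>H/2$, which is (b).
\end{proof}

\subsection{Convex preferences and concave utilities}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Apply Theorem~\ref{thm:thresholds} with $k=K$, $\gamma=1$ and $\delta=\eps/2$. Then $\bx\in\cF_K$. By convexity, the mean in (a) is weakly preferred to $\bs_v$, and by monotonicity so is $\bx$. Thus $\by\succ_v\bx$ implies $\by\succ_v\bs_v$, and hence $\bp_v\cdot\by>K/((2+\eps)n)$. Lemma~\ref{lem:foley} now gives \eqref{eq:stable} with $\lambda=2+\eps$. Each voter answers $NM=O(\eps^{-3}(m/K)\log2n)$ queries.
\end{proof}

A voter with concave utility who cannot afford $\by$ can still buy a fraction of it. We exploit this by applying Lemma~\ref{lem:afford} to all multiples of $\by$.

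\begin{proof}[Proof of Theorem~\ref{thm:concave}]
Assume $\eps\le1$, and let $\delta=\eps/12$ and $a=1/\sqrt{2\lambda}$. Choose a rational $H$ with
\[ \frac{2aK}{(1+\delta)^2n}\le H\le\frac{2aK}{(1+\delta)n}. \]
Run Algorithm~\ref{alg:prices}, answering each query with an affordable bundle whose utility is at least $1-\delta$ times the optimum. The ellipsoid method \cite{gls} finds such a bundle in polynomial time. Indeed, prices are at most $1$, so the affordable bundles at income $h$ form a polytope containing a cube of side $\min\{1,h\}/m$. By concavity the optimum is at least $\min\{1,h/K\}\max_{\cF_K}u_v$, and $h\ge H/M$. An inverse polynomial error relative to $\max_{\cF_K}u_v$ therefore suffices.

Lemma~\ref{lem:regret} gives $\|\bz\|_1\le aK$. Output $x_i=\min\{1,Kz_i/\|\bz\|_1\}$, or $\bx=0$ if $\bz=0$. Then $\bx\in\cF_K$ and $x_i\ge\min\{1,z_i/a\}$.

Fix $v$, and first consider $\by\in\cF_K$ with $\bp_v\cdot\by\le aH$. For $s\in[0,1]$ we have $u_v(s\by)\ge su_v(\by)$, so Lemma~\ref{lem:afford} applied to $s\by$ gives
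\[ \Prob_{\bd\sim\cD_v}\bigl[u_v(\bd)\ge(1-\delta)s\,u_v(\by)\bigr]\ge1-as. \]
Let $\bd^*$ be drawn from the part of $\cD_v$ of mass $a$ that has the highest utility, splitting an atom if necessary. Then $\E\bd^*\le\bz/a$ and $\E\bd^*\in\cF_K$, so $\E\bd^*\le\bx$. For every $\theta$, we also have $\Prob[u_v(\bd^*)\ge\theta]=\min\{1,\Prob[u_v(\bd)\ge\theta]/a\}$. Monotonicity and Jensen's inequality give
\[ u_v(\bx)\ge\E u_v(\bd^*)\ge(1-\delta)u_v(\by)\int_0^1\min\Bigl\{1,\frac1a-s\Bigr\}\,ds. \]
Since $1/a=\sqrt{2\lambda}\in[1,2]$, the integral equals $1-\frac12(2-\sqrt{2\lambda})^2=1/\alpha(\lambda)$.

Now suppose only that $\bp_v\cdot\by\le K/(\lambda n)=2a^2K/n$. The bound above applies to $\by/(1+\delta)^2$, and so
\[ u_v(\by)\le\frac{(1+\delta)^2}{1-\delta}\,\alpha(\lambda)\,u_v(\bx)\le(\alpha(\lambda)+\eps)\,u_v(\bx). \]
Every voter with $u_v(\by)>(\alpha(\lambda)+\eps)u_v(\bx)$ therefore has $\bp_v\cdot\by>K/(\lambda n)$. Lemma~\ref{lem:foley} finishes the proof. For the last statement, $\alpha(1)=1/(2\sqrt2-2)=(1+\sqrt2)/2$.
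\end{proof}

\section{A tail bound for gross substitutes utilities}\label{sec:tail}

On the domain $\{0,1\}^\cC$, Theorem~\ref{thm:thresholds}(a) gives each voter her own way to round $\bx$ without falling below her threshold. We need one rounding that works for most voters. The next theorem shows that independent sampling does so for gross substitutes. We derive it here from three claims, which are proved in Appendix~\ref{app:tail}.

\begin{theorem}\label{thm:tail}
Let $u$ be monotone and gross substitutes, and let $\bx\ge0$ satisfy $\|\bx\|_1\le K$. Suppose that some distribution $\mu$ on $\{S:u(S)\ge\tau\}$ has marginals at most $\bx$. Let $\beta\in(0,1/3]$, $\kappa=\frac{1+\beta}{1-\beta}$ and $\rho\ge\kappa\ln K+6/\beta^2$. If $R$ contains each $i$ independently with probability $\min\{1,\rho x_i\}$, then
\[ \Prob[u(R)<\tau]\le2\beta. \]
\end{theorem}

We replace $u$ by a linear function on the bases of a matroid. A \emph{witness} consists of a matroid $\cM$ of rank $m$ on $\cC\cup Z$, weights $\bq\in\R_{\ge0}^\cC$, a target $\Delta\in\R$, and a distribution on the bases of $\cM$ whose marginals $\by$ on $\cC$ satisfy
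\[ \by\le\kappa\bx\qquad\text{and}\qquad\bq\cdot\by\ge(1+\beta)\Delta. \]
We further require that $u(B\cap\cC)\ge\tau$ for every basis $B$ with $q(B\cap\cC)\ge\Delta$.

\begin{claim}\label{cl:witness}
If a distribution on $\{S:u(S)\ge\tau\}$ has marginals $\bx'\le\bx/(1-\beta)$, then there is a witness with $\by\le(1+\beta)\bx'$.
\end{claim}

An independent subset of a spanning set extends to a basis inside that set. For any witness, we therefore have $u(R)\ge\tau$ whenever
\begin{equation}\label{eq:suff}
R\cup Z\text{ spans }\cM\quad\text{and}\quad R\text{ contains an independent set of weight at least }\Delta.
\end{equation}
Let $R_t$ contain each $i\in\cC$ independently with probability $1-e^{-tx_i}$. The first condition in \eqref{eq:suff} is handled by a standard matroid sampling argument, as in \cite{karger}.

\begin{claim}\label{cl:span}
For every witness, $R_t\cup Z$ fails to span $\cM$ with probability at most $\kappa Ke^{-t/\kappa}$.
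\end{claim}

The second condition is more delicate, because $\bq\cdot\by$ may come mostly from heavy candidates that are rarely sampled. The same issue motivates knapsack cover inequalities \cite{cflp}. Call a candidate $i$ \emph{decisive} for a witness if $y_i>0$ and $q_i\ge\Delta$. Such a candidate belongs to some basis, so it meets the second condition on its own.

\begin{claim}\label{cl:weight}
If a witness has no decisive candidate, then $R_t$ fails to contain an independent set of weight at least $\Delta$ with probability at most $2\kappa/(\beta t)$.
\end{claim}

We remove decisive candidates one at a time and recompute the witness after each removal. The matroid and weights may change completely from one step to the next, but we will only have to span one of the matroids.

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Let $t_1=2\kappa/\beta^2$ and $t_2=\kappa\ln(\kappa K/\beta)$. Since $\kappa\le2$, we have $t_1+t_2\le\rho$. We can thus couple $R$ so that it contains $R'\cup R''$, where $R'\sim R_{t_1}$ and $R''\sim R_{t_2}$ are independent. By Claim~\ref{cl:span}, $R''\cup Z$ spans the matroid of any fixed witness with probability at least $1-\beta$.

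Consider the following deterministic process, starting from $E=\emptyset$. If $\Prob_{S\sim\mu}[S\cap E\ne\emptyset]>\beta$, stop. Otherwise, $\mu$ conditioned on $S\cap E=\emptyset$ has marginals at most $\bx/(1-\beta)$, so Claim~\ref{cl:witness} gives a witness whose vector $\by$ vanishes on $E$. If this witness has no decisive candidate, stop. Otherwise pick a decisive candidate $e$, record the witness for $e$, add $e$ to $E$, and repeat. Each step adds a new candidate, so the process ends.

If it ends at a witness with no decisive candidate, Claim~\ref{cl:weight} shows that $R'$ meets the second condition of \eqref{eq:suff} with probability at least $1-\beta$. A union bound with the spanning event proves the theorem.

Otherwise it ends with $\sum_{e\in E}x_e\ge\Prob_{S\sim\mu}[S\cap E\ne\emptyset]>\beta$. Then $R'$ misses $E$ with probability at most $e^{-\beta t_1}\le1/(\beta t_1)\le\beta$. Condition on an outcome of $R'$ that meets $E$, and fix $e\in R'\cap E$. For the witness recorded for $e$, the second condition of \eqref{eq:suff} holds. As $R''$ is independent of $R'$, the first holds with conditional probability at least $1-\beta$. The total failure probability is again at most $2\beta$.
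\end{proof}

\section{Computation and hardness of approximately stable committees}

\subsection{The Full Algorithm}

We state the reduction for arbitrary monotone preferences. Its hypothesis concerns a single voter.

\begin{definition}
A preference on $\{0,1\}^\cC$ is \emph{$(\rho,\varphi)$-roundable} if the following holds for every set $S_0$ and every $\bx\in\cF_K$. If some distribution on $\{S:S\succeq S_0\}$ has marginals at most $\bx$, then sampling each $i$ independently with probability $\min\{1,\rho x_i\}$ gives a set $R\succeq S_0$ with probability at least $1-\varphi$.
\end{definition}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Committee selection}\label{alg:committee}
\KwIn{An election, a size $K$, and parameters $\eta,\rho,\gamma$}
$\cV_0\gets\cV$, \ $W\gets\emptyset$, \ $j\gets0$\;
\While{$\cV_j\ne\emptyset$}{
$K_j\gets(1-\eta)\eta^jK$, \ $k_j\gets K_j/((1+\eta)\rho)$\;
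Apply Theorem~\ref{thm:thresholds} to $\cV_j$ with $k=k_j$ and $\delta=\eta$, obtaining $\bx$ and thresholds $\bs_v$\;
\Repeat{$|R|\le K_j$ and $|\cV_{j+1}|\le\eta^2|\cV_j|$}{
Sample $R$, including each $i$ independently with probability $\min\{1,\rho x_i\}$\;
$\cV_{j+1}\gets\{v\in\cV_j:\bs_v\succ_vR\}$\;
}
$W\gets W\cup R$, \ $j\gets j+1$\;
}
\Return $W$, filled up to size $K$\;
\end{algorithm}

\begin{theorem}\label{thm:reduction}
Fix a rational $\eta\in(0,1/2]$, and let $\rho$ be a positive integer. Suppose that every voter has a monotone $(\rho,\eta^3/4)$-roundable preference, and answers comparisons and $\gamma$-approximate demand queries. Then Algorithm~\ref{alg:committee} runs in expected time polynomial in $n,m,\rho,\gamma$, and its output is always $\Lambda$-approximately stable, where
\[ \Lambda=2\gamma\rho\Bigl(\frac{1+\eta}{1-\eta}\Bigr)^2. \]
\end{theorem}
\begin{proof}
In phase $j$, each sample has $\E|R|\le K_j/(1+\eta)$. By Theorem~\ref{thm:thresholds}(a) and roundability, it also has $\E|\cV_{j+1}|\le\eta^3|\cV_j|/4$. Markov's inequality shows that it is accepted with probability at least $1-\frac1{1+\eta}-\frac\eta4\ge\frac\eta4$. This does not require $K_j$ to be an integer or to be at least $1$. Since $|\cV_j|\le\eta^{2j}n$, there are $O(\log 2n)$ phases, and each has $\eta^j\ge n^{-1/2}$. Thus $1/k_j=O(\rho\sqrt n)$, and the running time follows. Before $W$ is filled up, $|W|\le\sum_jK_j\le K$.

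Fix $T\ne\emptyset$. A voter $v\in\cV_j\setminus\cV_{j+1}$ weakly prefers $W$ to her threshold $\bs_v$ from phase $j$, so $T\succ_vW$ implies $T\succ_v\bs_v$. By Theorem~\ref{thm:thresholds}(b) and Lemma~\ref{lem:foley}, the number of such voters who prefer $T$ is less than
\[ \frac{2\gamma(1+\eta)|\cV_j|\,|T|}{k_j}\le\frac{2\gamma\rho(1+\eta)^2\eta^j}{1-\eta}\cdot\frac{|T|n}K. \]
Every voter leaves in some phase, and summing over $j$ gives the factor $\Lambda$.
\end{proof}

For gross substitutes, it remains to answer the queries. Exact demand under a budget includes the knapsack problem, but a slight overspending is enough for us. The next lemma adapts the Lagrangian method of Ravi and Goemans \cite{rg}, and is proved in Appendix~\ref{app:demand}.

\begin{lemma}\label{lem:demand}
Fix $\eta>0$. For a utility as in Theorem~\ref{thm:gs}, $(1+\eta)$-approximate demand queries can be answered in polynomial time.
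\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gs}]
Take $\beta=\eta^3/8$. By Theorem~\ref{thm:tail}, every voter is $(\rho,\eta^3/4)$-roundable for an integer $\rho=\frac{1+\beta}{1-\beta}\ln K+O_\eta(1)$. Theorem~\ref{thm:reduction} with $\gamma=1+\eta$ gives
\[ \Lambda=\frac{2(1+\eta)^3(1+\beta)}{(1-\eta)^2(1-\beta)}\ln K+O_\eta(1). \]
The coefficient of $\ln K$ is at most $2+\eps$ for a sufficiently small $\eta$.
\end{proof}

\subsection{Submodular utilities with small integer values}

When utilities are small integers, a direct rule avoids the factor of $2$. Write $u_v(i\mid W)=u_v(W+i)-u_v(W)$. We run the Method of Equal Shares \cite{ps,pps} with these marginal utilities. Start with $W=\emptyset$ and give each voter a balance $r_v=b:=K/n$. At \emph{rate} $\theta$, voter $v$ offers $\min\{r_v,\theta\,u_v(i\mid W)\}$ for candidate $i$. Find the smallest $\theta\in(0,b]$ at which the offers for some candidate sum to $1$. Add that candidate to $W$, charge the offers, and repeat until no such rate exists. The rule buys at most $K$ candidates and takes polynomial time.

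\begin{theorem}\label{thm:mes}
Let $U\ge1$. Suppose that the utilities are monotone and submodular, take nonnegative integer values, and are at most $U$ on sets of size $K$. For every $\xi\in(0,1)$, the output of the rule is $\frac{\ln(U/\xi)}{1-\xi}$-approximately stable.
\end{theorem}
\begin{proof}
The factor is at least $1$, so we need only consider $T$ with $1\le|T|\le K$. Let $\cV_T$ be the set of voters with $u_v(T)\ge u_v(W)+1$.

Balances and marginal utilities never increase, so the rates of successive purchases never decrease. For $\theta\in(0,b)$, let $W_\theta$ and $r_v(\theta)$ be the committee and balances after all purchases at rates at most $\theta$. At that point, the offers at rate $\theta$ for each candidate sum to less than $1$. Adding over $i\in T$ and using submodularity,
\begin{equation}\label{eq:mes}
\sum_{v\in\cV_T}\min\bigl\{r_v(\theta),\ \theta\,(u_v(T)-u_v(W_\theta))\bigr\}<|T|.
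\end{equation}

Fix $v\in\cV_T$. Let purchase $j$ have rate $\theta_j$, cost her $\pi_j$, and raise her utility by $g_j$. Treat her final balance as the payment for one more purchase, with rate $b$ and gain $1$. Then $\pi_j\le\theta_jg_j$ for all $j$, $\sum_j\pi_j=b$, and $\sum_jg_j\le u_v(T)\le U$. Moreover,
\[ r_v(\theta)=\sum_{j:\theta_j>\theta}\pi_j\qquad\text{and}\qquad u_v(T)-u_v(W_\theta)\ge\sum_{j:\theta_j>\theta}g_j. \]
Her term in \eqref{eq:mes} is therefore at least $\theta\sum_{j:\theta_j>\theta}\pi_j/\theta_j$. Let $\theta_0=\xi b/U$. The integral of this term against $d\theta/\theta$ over $(\theta_0,b)$ is at least
\[ \sum_j\frac{\pi_j}{\theta_j}(\theta_j-\theta_0)\ge b-\theta_0U=(1-\xi)b. \]
Integrating \eqref{eq:mes} in the same way gives $(1-\xi)b\,|\cV_T|<|T|\ln(U/\xi)$.
\end{proof}

For matroid rank utilities we can take $U=K$. With $\xi=1/\ln K$ for $K\ge3$, the factor is $\ln K+\ln\ln K+O(1)$. This proves the first part of Theorem~\ref{thm:matroid}.

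\subsection{A matching lower bound}

We reduce from set cover, using the following result.

\begin{theorem}[\cite{ds,moshkovitz}]\label{thm:setcover}
For every fixed $\eps'\in(0,1)$, it is NP-hard to approximate minimum set cover on $N$ elements within a factor of $(1-\eps')\ln N$.
\end{theorem}

Each topic will be a copy of the set cover instance, and each voter will care about one element per topic. No single voter faces a hard problem.

\begin{proof}[Proof of the second part of Theorem~\ref{thm:matroid}]
Let $\mathcal S$ be a family of sets covering $[N]$, with $N$ large. We may assume that we know the optimal cover size $t$, since we can try all $t\in[N]$ and keep the smallest cover found. Let $r=\lceil N/t\rceil$, so that $r\le N\le rt\le2N$, and set
\[ K=\lceil(1-\eps/2)\,rt\ln N\rceil. \]
Choose a prime $P\in[N,2N]$ and a surjection $\phi:\mathbb F_P\to[N]$. The candidates are the pairs in $[r]\times\mathcal S$, together with $K$ candidates of no value to anyone. The voters are the pairs $(a,b)\in\mathbb F_P^2$, with
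\[ u_{a,b}(W)=\bigl|\{j\in[r]:\ \phi(aj+b)\in S\text{ for some }(j,S)\in W\}\bigr|. \]
This is the rank function of a partition matroid.

Let $W$ be a $(1-\eps)\ln K$-approximately stable committee. Taking an optimal cover in every topic gives a set $T$ of size $rt$ with utility $r$ for everyone. Since $\ln K=(1+o(1))\ln N$, the fraction of voters with $u_{a,b}(W)<r$ is less than
\[ \frac{(1-\eps)\,rt\ln K}{K}\le\frac{(1-\eps)(1+o(1))}{1-\eps/2}\le1-\frac\eps2. \]
Thus $Y=r-u_{a,b}(W)$, for a uniformly random voter, has $\Prob[Y=0]\ge\eps/2$.

The values $aj+b$ for $j\in[r]$ are uniform and pairwise independent. Hence $Y$ is a sum of pairwise independent indicators, and $\operatorname{Var}Y\le\E Y$. Chebyshev's inequality then gives $\E Y\le2/\eps$. Let $W_j=\{S:(j,S)\in W\}$, and let $N_j$ be the number of elements not covered by $W_j$. As $\phi$ is onto, $\E Y\ge\sum_jN_j/P$, and so $\sum_jN_j\le4N/\eps$.

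Complete each $W_j$ to a cover by adding one set per uncovered element. The smallest of these $r$ covers has size at most
\[ \frac1r\Bigl(K+\frac{4N}\eps\Bigr)\le\Bigl(1-\frac\eps2\Bigr)t\ln N+1+\frac{4t}\eps\le\Bigl(1-\frac\eps4\Bigr)t\ln N \]
for large $N$. Finding such a cover is NP-hard by Theorem~\ref{thm:setcover}.
\end{proof}

\appendix

\section{Proofs of the Claims behind the Tail Bound}\label{app:tail}

\begin{proof}[Proof of Claim~\ref{cl:witness}]
Consider the linear program that maximizes $\E_{S\sim\nu}u(S)$ over distributions $\nu$ on $2^\cC$ with marginals at most $(1+\beta)\bx'$. It is feasible and bounded, and its dual is
\[ \min\bigl\{A+(1+\beta)\,\bq\cdot\bx':\ A\in\R,\ \bq\ge0,\ A+q(S)\ge u(S)\text{ for all }S\bigr\}. \]
Take optimal solutions, and let $\by$ be the marginals of $\nu$. By complementary slackness, $\bq\cdot\by=(1+\beta)\,\bq\cdot\bx'$, and every $S$ in the support of $\nu$ has $u(S)-q(S)=A$. Hence $A=\max_S(u(S)-q(S))$, and $\nu$ is supported on sets demanded at $\bq$. Padding these sets with dummies gives a distribution on the bases of the matroid $\cM_\bq$ of Theorem~\ref{thm:facts}.

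Set $\Delta=\tau-A$. Averaging the dual constraints over the given distribution yields $\tau\le A+\bq\cdot\bx'$, so $\bq\cdot\by\ge(1+\beta)\Delta$. Also $\by\le(1+\beta)\bx'\le\kappa\bx$. Finally, every basis $B$ has $u(B\cap\cC)=A+q(B\cap\cC)$, which is at least $\tau$ when $q(B\cap\cC)\ge\Delta$.
\end{proof}

For the other two claims, view $R_t$ as the set of candidates that have arrived by time $t$, where candidate $i$ arrives at an independent exponential time of rate $x_i$. For every $f:2^\cC\to\R$,
\begin{equation}\label{eq:generator}
\frac d{dt}\E f(R_t)=\E\sum_{i\in\cC}x_i\bigl(f(R_t+i)-f(R_t)\bigr).
\end{equation}

\begin{proof}[Proof of Claim~\ref{cl:span}]
Let $f(R)=m-\operatorname{rank}_\cM(R\cup Z)$. Every basis has at least $f(R)$ elements outside the span of $R\cup Z$. They all belong to $\cC$, and adding any one of them lowers $f$ by $1$. Averaging over the bases of the witness,
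\[ \sum_iy_i\bigl(f(R)-f(R+i)\bigr)\ge f(R). \]
For $R=\emptyset$, this gives $f(\emptyset)\le\|\by\|_1\le\kappa K$. Since $\bx\ge\by/\kappa$ and $f$ is nonincreasing, \eqref{eq:generator} gives $\frac d{dt}\E f(R_t)\le-\E f(R_t)/\kappa$. Therefore $\Prob[f(R_t)\ge1]\le\E f(R_t)\le\kappa Ke^{-t/\kappa}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:weight}]
If $\Delta\le0$, the empty set has enough weight, so assume $\Delta>0$. Let $w(R)$ be the maximum weight of an independent subset of $R$, and let $f=\min\{w,2\Delta\}$. Suppose that $w(R)<\Delta$. By submodularity, every basis $B$ satisfies
\[ q(B\cap\cC)\le w\bigl(R\cup(B\cap\cC)\bigr)\le w(R)+\sum_{i\in B\cap\cC}\bigl(w(R+i)-w(R)\bigr). \]
No candidate is decisive, so $y_i>0$ implies $q_i<\Delta$ and hence $w(R+i)<2\Delta$. For these $i$, the increments of $f$ and $w$ at $R$ agree. Averaging over the bases of the witness,
\[ \sum_iy_i\bigl(f(R+i)-f(R)\bigr)\ge\bq\cdot\by-w(R)\ge\beta\Delta. \]
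Since $f$ is monotone and $\bx\ge\by/\kappa$, \eqref{eq:generator} gives $\frac d{dt}\E f(R_t)\ge\frac{\beta\Delta}\kappa\Prob[w(R_t)<\Delta]$. This probability is nonincreasing in $t$. Integrating from $0$ to $t$, we obtain $2\Delta\ge\frac{\beta\Delta t}\kappa\Prob[w(R_t)<\Delta]$.
\end{proof}

\section{Demand Queries for Gross Substitutes}\label{app:demand}

\begin{proof}[Proof of Lemma~\ref{lem:demand}]
Scale the query $(\bp,h)$ so that the prices are integers, and let $P=p(\cC)$ and $U=u(\cC)$. Let $\cC'=\{i:p_i\le\eta h\}$. An affordable set has fewer than $1/\eta$ members outside $\cC'$, so we can enumerate all affordable $G\subseteq\cC\setminus\cC'$. For each $G$, let $h'=h-p(G)$ and $u'(S)=u(G\cup S)$, which is gross substitutes on $\cC'$. We find $S\subseteq\cC'$ such that
\[ p(S)\le h'+\eta h\qquad\text{and}\qquad u'(S)\ge u'(T)\ \text{ for all }T\subseteq\cC'\text{ with }p(T)\le h'. \]
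The best of the sets $G\cup S$ then answers the query.

If $p(\cC')\le h'$, take $S=\cC'$. Otherwise, consider the sets demanded for $u'$ at prices $\theta\bp$. At $\theta=0$ the set $\cC'$ is demanded and costs more than $h'$. At $\theta=U+1$ every demanded set costs $0$. Using Theorem~\ref{thm:facts} and bisection, we maintain $\theta_1<\theta_2$ and sets $S_1,S_2$ demanded at $\theta_1\bp$ and $\theta_2\bp$ respectively, with $p(S_1)>h'\ge p(S_2)$. We stop when $\theta_2-\theta_1<1/P^2$.

The breakpoints of the convex function $\theta\mapsto\max_S(u'(S)-\theta p(S))$ are fractions with denominator at most $P$, so $[\theta_1,\theta_2]$ contains at most one. It contains one because $p(S_1)\ne p(S_2)$. Both sets are demanded at this breakpoint, which must be
\[ \theta=\frac{u'(S_1)-u'(S_2)}{p(S_1)-p(S_2)}\ge0. \]
Pad $S_2$ and $S_1$ to bases of the matroid $\cM_{\theta\bp}$ of $u'$, and move from the first basis to the second by single exchanges. Each possible exchange can be tested with one value query. This gives a sequence of demanded sets from $S_2$ to $S_1$ in which each step adds at most one candidate. Let $S$ be the first with $p(S)>h'$. Then $p(S)\le h'+\eta h$, and every $T\subseteq\cC'$ with $p(T)\le h'$ satisfies
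\[ u'(S)\ge u'(T)+\theta\,(p(S)-p(T))\ge u'(T). \qedhere \]
\end{proof}

\end{document}
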